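\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{RNA island diagrams with planar pseudoknots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi, Rim and Um obtained the generating function of RNA island diagrams whose base pairs do not cross. We extend their formula to bisecondary structures, in which base pairs may lie on both sides of the backbone, and give fugacities to the pseudoknots and to their bands. For all positive fugacities we find the asymptotic number of diagrams, and an explicit curve that separates a phase of small pseudoknots from a phase with one giant pseudoknot. In particular, the number of bisecondary structures on $n$ nucleotides, with no pair between neighbors, is asymptotic to $c\,n^{-3}(4.4278\ldots)^n$, and the growth rate is an explicit transcendental number. When stems and pseudoknots carry no weight or restriction, we also enumerate all structures with a planar contact graph. They have the same growth rate and the exponent $-3/2$.
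\end{abstract}

\maketitle

%===================
\section{Introduction}
%===================

An RNA molecule is a chain of nucleotides that folds by pairing with itself. A fold is usually drawn by placing the nucleotides on a line, the backbone, and joining each base pair by an arc. A nucleotide has at most one partner, and neighbors on the backbone do not pair. If no two arcs cross, the fold is a secondary structure. Many functional molecules do contain crossing arcs, which form pseudoknots.

Choi, Rim and Um \cite{CRU} studied secondary structures at a fixed number of base pairs by shrinking each run of unpaired nucleotides to a blank. Using a Hermitian matrix model and Chebyshev polynomials, they counted the resulting island diagrams in closed form by stems, hairpins, islands and base pairs. They then fitted a chemical potential for the stems numerically. Combinatorial derivations of the formula appear in \cite{Choi}.

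Crossings have been included in the enumeration of RNA in several ways. One may filter structures by genus \cite{VOZ,APRW,LR}, although a fixed genus leaves the exponential growth rate unchanged. One may count the classes handled by particular folding algorithms \cite{SRSD}, or forbid $k$ mutually crossing arcs \cite{JQR,JR}. An older proposal, due to Haslinger and Stadler \cite{HS}, is to allow arcs on both sides of the backbone, with no crossing on either side. They called these structures {\it bisecondary} and gave upper bounds on their number. Bisecondary structures form a proper subclass of the 3-noncrossing ones, so their growth rate per nucleotide is at most $(5+\sqrt{21})/2=4.79\ldots$ \cite{JR}. To our knowledge, neither their generating function nor their growth rate has been determined.

In this paper we extend the formula of \cite{CRU} to bisecondary structures (Theorem~\ref{th:gf}). For positive weights, and any minimum stem length and hairpin size, we derive their asymptotic number (Theorem~\ref{th:asy}) and locate a transition to a giant pseudoknot (Theorem~\ref{th:giant}). For unweighted pseudoknots and unrestricted, unweighted stems, we go on to all structures with a planar contact graph (Theorem~\ref{th:planar}).

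The closest earlier work is outside the RNA literature. Two-sided arc systems and their components go back to Tutte \cite{Tutte}. Our starting identity \eqref{QK} is due to Albert and Bousquet-M\'elou \cite{ABM}, who used it for sorting with two stacks, and it appears in terms of free cumulants in \cite{LOY}. The series of unweighted bisecondary perfect matchings follows from it at once, and we do not claim that special case. We also borrow the reduction of a pseudoknot to its irreducible shadow \cite{shadow,LR}. The mechanism behind the giant pseudoknot is the condensation known from random maps and trees \cite{BFSS,Janson}. A different transition, within secondary structures, is studied in \cite{HR}.

Let us fix the terminology. A {\it matching} pairs up the vertices $1,\dots,2\ell$, and a {\it gap} is the space between consecutive vertices. An {\it island diagram} is a nonempty matching in which some gaps hold a {\it bridge}, standing for a run of unpaired nucleotides. The gap under an arc $(i,i+1)$ must hold a bridge, which is called a {\it hairpin}. The bridges cut the vertices into {\it islands}. Two arcs $(i,j)$ and $(i+1,j-1)$ are {\it parallel}, and a {\it stem} is a maximal run of parallel arcs with no bridge between consecutive ones.

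The {\it crossing graph} has the arcs as vertices, two being adjacent when they cross. A matching is bisecondary exactly when this graph is bipartite. The words {\it component} and {\it connected}, applied to a matching, refer to this graph. A {\it pseudoknot} is a component with at least two arcs. Its {\it bands} are its maximal runs of parallel arcs after everything else has been deleted. An H-type pseudoknot has two bands, and a kissing hairpin has three.

In section \ref{sec:theory} we derive the generating function and study the series of pseudoknots. Section \ref{sec:app} contains the asymptotics, the transition and the distribution of stems. Section \ref{sec:ext} treats planar contact graphs, and we conclude in section \ref{sec:con}.

%===================
\section{Theory}
\label{sec:theory}
%===================

\subsection{Matrix model description}

Each side of the backbone needs its own matrix. Let $M_1$ and $M_2$ be independent $N\times N$ Hermitian matrices with weight $e^{-N\,\mathrm{Tr}M^2/2}$, and let $C_n$ be the Catalan numbers. Then
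\begin{align}
\lim_{N\to\infty}&N^{-2}\big\langle \mathrm{Tr}\,(M_1\otimes1+1\otimes M_2)^{2n}\big\rangle \nonumber\\
&=\sum_i\binom{2n}{2i}C_iC_{n-i}=C_nC_{n+1}.
\end{align}
The sum counts the drawings of $n$ arcs on the two sides without crossings, and its value is classical \cite{Tutte,ABM}. Its generating function is
\be
Q(s)=\sum_{n\ge0}C_nC_{n+1}s^n=\frac{1-{}_2F_1(-\frac12,\frac12;2;16s)}{2s}.
\label{Q}
\ee
This model counts drawings rather than structures, since every component can be flipped to the other side independently.

To remove the multiplicity, consider a component $\sigma$ and an arc not in it. The arc has both ends in one gap of $\sigma$, or both ends outside the span of $\sigma$. Otherwise the vertices of $\sigma$ under the arc would form a nonempty proper interval of $\sigma$ closed under pairing, and $\sigma$ would be disconnected. Hence a nonempty drawing consists of the component of the first vertex, with $m$ arcs and two possible drawings, and an arbitrary drawing after each of its $2m$ vertices. If $K(w)$ counts the connected bisecondary matchings with at least two arcs, we get \cite{ABM}
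\be
Q(s)=1+2w+2K(w),\qquad w=sQ(s)^2.
\label{QK}
\ee
This determines $K(w)=w^2+3w^3+14w^4+\cdots$.

Parallel arcs cross the same arcs. Collapsing the bands of a pseudoknot, or expanding them again, therefore keeps it connected and bisecondary. So the pseudoknots without parallel arcs are counted by
\be
L(\eta)=\sum_{m\ge2}\lambda_m\eta^m=K\Big(\frac{\eta}{1+\eta}\Big)=\eta^2+\eta^3+8\eta^4+\cdots.
\ee
We give the fugacity $t$ to each pseudoknot and $v$ to each band, and put
\be
\phi(w)=1+w+t\,L\Big(\frac{vw}{1-w}\Big).
\label{phi}
\ee
By the same decomposition, the weighted series $\cB(X)=\sum_n b_nX^n$ of bisecondary matchings is the unique solution of the first equation below. The second follows by Lagrange inversion:
\be
\cB=\phi(X\cB^2),\qquad b_n=\frac{[w^n]\,\phi(w)^{2n+1}}{2n+1}.
\label{B}
\ee
For $t=v=1$ we have $\phi=1+w+K(w)$, so that
\be
\cB=\frac{1+Q(s)}2,\qquad X=\frac{4sQ(s)^2}{(1+Q(s))^2}.
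\label{param}
\ee

The Chebyshev description of islands in \cite{CRU} carries over. Define a linear functional by $\langle\xi^{2n}\rangle_{t,v}=b_n$ and $\langle\xi^{2n+1}\rangle_{t,v}=0$. Inserting or deleting an arc $(i,i+1)$ changes no pseudoknot or band. There are $\binom{k-j}{j}$ ways to place $j$ disjoint arcs of this kind in an island of $k$ vertices, and $U_k(\xi/2)=\sum_j(-1)^j\binom{k-j}{j}\xi^{k-2j}$. By inclusion--exclusion, the bisecondary island diagrams with islands of sizes $k_1,\dots,k_I$ have total weight
\be
\Big\langle\prod_{i=1}^I U_{k_i}(\xi/2)\Big\rangle_{t,v}.
\ee
At $t=0$ this is the semicircle integral of \cite{CRU}.

\subsection{Generating functions}

It is convenient to allow a bridge at either end of a diagram, and to admit the empty diagram and the lone bridge. We call all these objects {\it segments}. Give the weight $p$ to a hairpin, $y$ to any other bridge, and $q$ to a stem, summed over its allowed lengths. Keep the weights $t$ and $v$, and let $T$ be the total weight of the bisecondary segments.

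A {\it block} is a segment with at least one arc and no end bridges, whose first and last vertices lie in one component. Let $J$ be the weight of the blocks. A segment is a sequence of blocks with optional bridges before, between and after them, so
\be
T=\frac{1+y}{1-(1+y)J}.
\label{TJ}
\ee
Write $J=J_0+J_1$ according to whether the outer component is one arc or a pseudoknot.

In the first case we remove the outer stem. What remains is any segment that is neither empty nor a block of the first kind. If it is a lone bridge, that bridge was a hairpin. Thus
\be
J_0=q\,(T-1-y+p-J_0).
\label{J0}
\ee

In the second case let the pseudoknot have $m$ bands. A stem that meets the pseudoknot lies inside one band. A band is a chain of stems, and consecutive stems are separated by two segments that are not both empty. So a band has weight $q/(1-q(T^2-1))$. The other $2m-1$ gaps of the pseudoknot hold arbitrary segments. None of these gaps is a hairpin, since a pseudoknot has no arc between consecutive vertices of its own. Therefore
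\be
J_1=\frac{t\,L(vV)}{T},\qquad V=\frac{qT^2}{1-q(T^2-1)}.
\label{J1}
\ee

Now put
\be
a=\frac q{1+q},\quad W=aT^2,\quad \Gamma=\frac1{1+y}+a(1+y-p).
\ee
Then $V=W/(1-W)$ and $J_0=a(T-1-y+p)$. Equation \eqref{TJ} reads $T/(1+y)=1+JT$, which becomes
\be
\Gamma\,T=\phi(aT^2).
\label{main}
\ee
Comparing with \eqref{B}, we obtain
\be
T=\Gamma^{-1}\,\cB\big(a/\Gamma^2\big).
\label{T}
\ee

Let $F$ count the bisecondary island diagrams whose stems have length at least $r\ge1$. A diagram with $k$ stems, $h$ hairpins, $I$ islands and $\ell$ base pairs has the weight $u^kx^hy^Iz^\ell$, times its factors $t$ and $v$. This corresponds to $q=uz^r/(1-z)$ and $p=xy$. A diagram has one more island than bridges, so $T=1+y+(1+y)^2F/y$. We have proved the following.

\begin{theorem}
\label{th:gf}
With $\cB$ given by \eqref{Q}--\eqref{B},
\be
F=\frac{y}{1+y}\bigg[\frac1D\,\cB\Big(\frac{A}{D^2}\Big)-1\bigg],
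\ee
where $D=1+A(1-B)$ and
\be
A=\frac{(1+y)^2\,uz^r}{1-z+uz^r},\qquad B=\frac{xy}{1+y}.
\ee
For $t=v=1$, the series $\cB$ has the parametric form \eqref{param}.
\end{theorem}

At $t=0$, $\cB$ is the Catalan series, and we recover the result of \cite{CRU},
\be
F=\frac y{1+y}\,\frac{1-A(1+B)-\sqrt{D^2-4A}}{2A}.
\ee
With $r=u=x=y=v=1$, the series begins $z+6z^2+44z^3$ at $t=0$ and $z+14z^2+252z^3$ at $t=1$.

\subsection{Singularity of the pseudoknot series}

We use Pringsheim's theorem and the transfer theorems of singularity analysis \cite[Theorems IV.6, VI.2 and VI.3]{FS}. A {\it sector} is a set $0<|\delta|<\epsilon$, $|\arg\delta|<\vartheta$ with $\pi/2<\vartheta<\pi$, and we shrink sectors when needed. The letter $c$ denotes positive constants that may change from one formula to the next.

Let $f$ be analytic in a sector and real on the positive axis. Suppose that $f\sim c\,\delta^j\log^i(1/\delta)$ with $j\in\{1,2\}$ and $i\in\{0,1\}$. Then the real inverse of $f$ extends analytically to a sector. Indeed, by Cauchy's estimate, the map $\tau\mapsto\log f(e^\tau)$ has derivative $j+o(1)$ as $\mathrm{Re}\,\tau\to-\infty$ in a slightly narrower half strip. It is therefore injective far to the left. Its imaginary part is $j\,\mathrm{Im}\,\tau+o(1)$, so its image contains a half strip of half-width greater than $\pi/2$.

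We shall meet expansions, valid in a sector, of the form
\be
f_0+f_1\delta+f_2\delta^2+f_3\delta^2\log(1/\delta)+O(|\delta|^{5/2}).
\label{type}
\ee
This form is preserved by analytic operations. By direct substitution, it is also preserved by composition with, and inversion of, such a function with $f_0=0$ and $f_1>0$.

The function $Q$ is analytic outside $[1/16,\infty)$. By the connection formula \cite[15.3.11]{AS}, it has the form \eqref{type} in $1-16s$, with $f_3=2/\pi$. Gauss's summation gives the values of $Q$ and $sQ'$ at $s=1/16$:
\be
Q_0=8-\frac{64}{3\pi},\qquad Q_1=\frac{80}{3\pi}-8.
\ee
We put $\alpha=1+2Q_1/Q_0$ and
\begin{align}
w_0&=Q_0^2/16=0.09141\ldots,\nonumber\\
\eta_0&=w_0/(1-w_0)=0.10061\ldots,\nonumber\\
L_0&=(Q_0-1)/2-w_0=0.01328\ldots,\nonumber\\
L_1&=(1-w_0)\Big(\frac{Q_1}{2\alpha}-w_0\Big)=0.03966\ldots.
\end{align}

As $s$ runs over $[0,1/16)$, the variable $\eta=w/(1-w)$ runs over $[0,\eta_0)$ with positive derivative. So $L=(Q-1)/2-w$ continues analytically along this interval, and $L\to L_0$ and $\eta L'\to L_1$ at its end. Since $\lambda_m\ge0$, the series $L$ and $L'$ converge absolutely for $|\eta|\le\eta_0$.

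Near $\eta_0$, put $\delta=1-\eta/\eta_0$. Inversion shows that $s$, and hence $L$, has the form \eqref{type}, with
\be
1-16s\sim(1-w_0)\,\delta/\alpha.
\label{sdelta}
\ee
Since $s=w/Q^2$ and $w$ is analytic in $\delta$, the logarithmic coefficient $\gamma$ of $Q$ satisfies
\[
\gamma=-\frac{2Q_1}{Q_0}\,\gamma+\frac2\pi\,\frac{(1-w_0)^2}{\alpha^2}.
\]
That of $L$ is therefore $c_L=\gamma/2=(1-w_0)^2/(\pi\alpha^3)$.

It remains to exclude other singularities on $|\eta|=\eta_0$. On the closed disc define
\[
\tilde Q=1+\frac{2\eta}{1+\eta}+2L(\eta),\qquad s(\eta)=\frac{\eta}{(1+\eta)\tilde Q^2}.
\]
From $\eta_0<0.101$, $L_0<0.014$ and $L_1<0.04$ we get $|\tilde Q|>0.747$ and $|2\eta\tilde Q'|<0.66$. Hence
\[
\mathrm{Re}\,\frac{\eta s'}{s}=\mathrm{Re}\Big(\frac1{1+\eta}-\frac{2\eta\tilde Q'}{\tilde Q}\Big)>0.90-0.89>0.
\]
Along each circle about the origin, $\arg s$ thus increases strictly, by $2\pi$ in total. So $s(\eta)$ is positive only for positive $\eta$, and it meets the cut $[1/16,\infty)$ only at $\eta_0$. The identity $sQ(s)^2=\eta/(1+\eta)$ therefore holds on the rest of the closed disc. Differentiating it, and using that $s'$ is bounded, we see that $(sQ^2)'\neq0$ there. By the inverse function theorem, $s$ and $L$ are analytic at every boundary point other than $\eta_0$. Transfer now completes the proof of the next lemma.

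\begin{lemma}
\label{lem:L}
The series $L$ has radius $\eta_0$. It has the form \eqref{type} in $\delta=1-\eta/\eta_0$, with $f_0=L_0$, $f_1=-L_1$ and $f_3=c_L>0$. Moreover $\lambda_m\sim2c_L\,m^{-3}\eta_0^{-m}$.
\end{lemma}

%===================
\section{Application}
\label{sec:app}
%===================

\subsection{Asymptotic numbers}

Fix $t,v>0$. We treat three notions of size together, and write $T=\sum_nT_nz^n$ in each case.
\begin{itemize}
\item[(S)] Stems, all of length one: $q=z$ and $p=xy$, with constants $x,y>0$.
\item[(P)] Base pairs: $q=uz^r/(1-z)$ and $p=xy$, with constants $u,x,y>0$ and $r\ge1$.
\item[(N)] Nucleotides: $q=z^{2r}/(1-z^2)$, $y=z/(1-z)$ and $p=z^d/(1-z)$, with $r,d\ge1$.
\end{itemize}
In case (N), $T_n$ is the weighted number of bisecondary structures on $n$ nucleotides in which every stem has at least $r$ pairs and every hairpin at least $d$ unpaired nucleotides. In all three cases the coefficients of $T$, $J$ and $V$ are nonnegative, and positive from some order on.

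The radius of $\phi$ is $w_1=1-\beta$, where $\beta=v/(v+\eta_0)$. The function $\phi-2w\phi'$ starts at $1$ and has negative derivative on $(0,w_1)$. Its value at $w_1$ is $\beta+tL_0-2tL_1/\beta$, which has the sign of $t_c-t$, where
\be
t_c(v)=\frac{\beta^2}{2L_1-\beta L_0}.
\label{tc}
\ee
Let $w_*$ be the zero of $\phi-2w\phi'$ if $t>t_c$, and let $w_*=w_1$ otherwise. Put
\be
E=\phi(w_*)/\sqrt{w_*}>2.
\label{E}
\ee
The function $\psi=w/\phi^2$ has derivative $(\phi-2w\phi')/\phi^3$, so it increases from $0$ to $E^{-2}$ on $[0,w_*]$. By \eqref{main},
\be
\psi(W)=X(z):=a/\Gamma^2.
\label{psi}
\ee

We first follow the positive axis. With $\theta=(1+y)\sqrt a$ we have
\be
\Gamma/\sqrt a=\theta+1/\theta-p\sqrt a.
\label{theta}
\ee
In each case $\theta$ increases from $0$ and reaches $1$ inside the discs of convergence of $q$, $y$ and $p$. Up to that point \eqref{theta} has negative derivative, and it falls from $+\infty$ to a value below $2$. Hence
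\be
\Gamma(\rho)=E\sqrt{a(\rho)}
\label{rho}
\ee
has a smallest positive root $\rho$, and $X'(\rho)>0$. By \eqref{psi}, $W$ continues analytically along $[0,\rho)$ and tends to $w_*<1$. So $T$, $J$ and $V$ also continue, with finite limits. By Pringsheim's theorem their series converge at $\rho$.

Next we consider the rest of the circle $|z|=\rho$. Equations \eqref{J0} and \eqref{J1} give $J=\Phi(z,J)$, where
\[
\Phi=q\,(T-1-y-J+p)+(1+q)\,t\,L(vV)/T
\]
and $T$, $V$ are expressed through $z$ and $J$ by \eqref{TJ} and \eqref{J1}. The double series $\Phi$ has nonnegative coefficients and is nonlinear in $J$. By monotone convergence it converges at $(\rho,J(\rho))$. At $(\rho,j)$ with $0\le j<J(\rho)$, the three inequalities
\[
(1+y)j<1,\qquad q(T^2-1)<1,\qquad vV<\eta_0
\]
are strict, so $\Phi$ converges in a neighborhood of that point. From $J'=\Phi_z+\Phi_JJ'$ on $(0,\rho)$ we also get $\Phi_J(\rho,J(\rho))\le1$.

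Let $|z_0|=\rho$ and $z_0\ne\rho$. Two consecutive coefficients of $J$ are positive, so $|J(z_0)|<J(\rho)$. Thus $\Phi$ is analytic at $(z_0,J(z_0))$, and $|\Phi_J|<1$ there. By the implicit function theorem $J$ is analytic at $z_0$, and so is $T$.

Finally we expand at $\rho$. Put $\zeta=1-z/\rho$ and $\delta=1-W/w_*$. The function $1-E^2X$ is analytic and asymptotic to $c\,\zeta$. By Lemma~\ref{lem:L},
\[
1-E^2\psi(W)\sim
\begin{cases}
c\,\delta^2,&t>t_c,\\
c\,\delta^2\log(1/\delta),&t=t_c,\\
c\,\delta,&t<t_c.
\end{cases}
\]
We invert \eqref{psi} in a sector and use $T=\sqrt{W/a}$. In the first two cases $T(\rho)-T(z)$ is asymptotic to $c\,\zeta^{1/2}$ and $c\,\zeta^{1/2}\log^{-1/2}(1/\zeta)$, respectively. In the third case $T$ has the form \eqref{type} in $\zeta$. To find its logarithmic coefficient $c_T$, put
\be
R=\frac{T}{\phi(W)-2W\phi'(W)},\qquad \nu=\frac{\rho V'(\rho)}{V(\rho)}.
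\label{R}
\ee
For $t<t_c$, both $R(\rho)$ and $\nu$ are finite and positive, and $1-vV/\eta_0\sim\nu\zeta$. The logarithmic terms of \eqref{main} give $(\Gamma-2aT\phi')\,c_T=t\,c_L\nu^2$ at $z=\rho$, and the bracket equals $1/R(\rho)$. Transfer then yields
\be
T_n\sim2t\,c_L\nu^2R(\rho)\,n^{-3}\rho^{-n}\qquad(t<t_c).
\label{sub}
\ee
Applying transfer to the other two cases as well, we arrive at the following result.

\begin{theorem}
\label{th:asy}
Let $t,v>0$, and define $t_c$ and $\rho$ by \eqref{tc}, \eqref{E} and \eqref{rho}. In each of the cases {\rm(S)}, {\rm(P)} and {\rm(N)} there is $c>0$ such that
\be
T_n\sim c\,\rho^{-n}\times
\begin{cases}
n^{-3/2},&t>t_c(v),\\
n^{-3/2}(\log n)^{-1/2},&t=t_c(v),\\
n^{-3},&t<t_c(v).
\end{cases}
\ee
\end{theorem}

The critical curve does not depend on $u$, $x$, $y$, $r$ or $d$. For $t=0$ the same proof, with $V$ omitted and $w_*=1$, gives the first line with $E=2$.

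Since $t_c(1)=12.27\ldots$, the unweighted model $t=v=1$ falls in the third case. There $w_*=w_0$, and
\be
E=2+\frac2{Q_0}=\frac{27\pi-64}{12\pi-32}=3.65372\ldots.
\label{Eval}
\ee
In case (N), equation \eqref{rho} becomes
\be
\frac{1-\rho}{\sqrt a}+\sqrt a\,\frac{1-\rho^d}{1-\rho}=E,\quad a=\frac{\rho^{2r}}{1-\rho^2+\rho^{2r}}.
\label{rhoN}
\ee
The number $E$ is transcendental, and hence so is $\rho$. Now suppose that an integer sequence satisfies a linear recurrence with polynomial coefficients. Then its series satisfies a linear differential equation over $\mathbb{Q}[z]$, and all its singularities are algebraic numbers. This gives the next statement.

\begin{corollary}
Fix $r,d\ge1$. The number of bisecondary structures on $n$ nucleotides, with stems of length at least $r$ and hairpins of size at least $d$, is asymptotic to $c\,n^{-3}\rho^{-n}$. Here $\rho$ is the smallest positive root of \eqref{rhoN}, with $E$ given by \eqref{Eval}. It is transcendental, and these numbers satisfy no linear recurrence with polynomial coefficients.
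\end{corollary}

For $r=d=1$ the equation is $\rho+1/\rho=E+1$, so $1/\rho=4.4278\ldots$. For $r=2$ and $d=3$ one finds $1/\rho\simeq2.471$.

\subsection{The largest pseudoknot}

To see what distinguishes the two phases, choose a segment of size $n$ with probability proportional to its weight. Consider segments with one marked pseudoknot of $m$ bands. Such a segment consists of the block spanned by that pseudoknot and of its surroundings. The block has weight $t\lambda_mv^mV^m/T$, and the possible surroundings do not depend on the block. Differentiating \eqref{main} with respect to $\lambda_m$ shows that the marked segments have total weight
\be
t\,\lambda_mv^m\,R\,V^m.
\label{marked}
\ee
So the surroundings have weight $RT$.

We split the marked segment into $m$ pieces. The first consists of the surroundings, one band and the content of one of the $2m-1$ remaining gaps, and has weight $RV$. Each other piece consists of one band and the content of two such gaps, and has weight $V$. A band is always taken with the segments between its stems. Every unmarked pseudoknot lies in a single piece, and its number of bands is at most the size of that piece. The series $RV$ has nonnegative coefficients. By \eqref{R} and Pringsheim's theorem it converges on $[0,\rho)$, and also at $\rho$ if $t<t_c$.

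Suppose that $t>t_c$. We bound the coefficient of $z^n$ in \eqref{marked} by evaluating at $z=\rho(1-1/n)$, where $R=O(n^{1/2})$. The expected number of pseudoknots with $m$ bands is then $O(n^2)\,\lambda_m(vV(\rho))^m$, uniformly in $m$. Here $vV(\rho)<\eta_0$. So the sum over $m\ge C\log n$ tends to zero if $C$ is large.

Suppose that $t<t_c$, so that $vV(\rho)=\eta_0$. Let $Y_1,Y_2,\dots$ be independent. The probability that $Y_1=j$ is proportional to $\rho^j[z^j]RV$. For $i\ge2$, the probability that $Y_i=j$ is proportional to $\rho^j[z^j]V$. These later variables are positive and aperiodic, with finite mean $\nu$. For $0<\epsilon<1/(2\nu)$ let
\[
\pi_m=\Pr\big(Y_1+\dots+Y_m=n,\ \max_{i\le m}Y_i\le\epsilon n\big).
\]
By the renewal theorem \cite{Feller}, the probability that some partial sum equals $n$ tends to $1/\nu$. By the law of large numbers, the indices with $|m-n/\nu|>\epsilon n$ contribute $o(1)$. Since the mean is finite, $\Pr(\max_{i\le n}Y_i>\epsilon n)\to0$. Hence
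\[
\sum_{|m-n/\nu|\le\epsilon n}\pi_m\to\frac1\nu.
\]

The marked segments of size $n$ whose pieces all have size at most $\epsilon n$ have weight $t\lambda_m\eta_0^mR(\rho)\rho^{-n}\pi_m$. For $m$ in the above range, Lemma~\ref{lem:L} and \eqref{sub} show that this equals
\[
(1+o(1))\,T_n\,\nu^{-2}(n/m)^3\,\pi_m.
\]
The marked pseudoknot is then the only one with more than $\epsilon n$ bands, so no segment is counted twice. Sum over $m$. With probability at least $(1+\epsilon\nu)^{-3}-o(1)$, one pseudoknot has a number of bands within $\epsilon n$ of $n/\nu$, and all others have at most $\epsilon n$. This event grows with $\epsilon$, and $\epsilon$ is arbitrarily small. Its probability therefore tends to one.

\begin{theorem}
\label{th:giant}
Let $t,v>0$, in any of the cases {\rm(S)}, {\rm(P)} and {\rm(N)}. If $t>t_c(v)$, then with probability tending to one every pseudoknot has $O(\log n)$ bands. If $t<t_c(v)$, the largest and second largest numbers of bands in a pseudoknot, divided by $n$, converge in probability to $1/\nu$ and $0$.
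\end{theorem}

For a uniform bisecondary structure on $n$ nucleotides with $r=d=1$, one finds $1/\nu\simeq0.298$. At $t=1$ the transition occurs at the band fugacity $v\simeq0.038$.

\subsection{Distribution of stems}

Take $r=1$, and let $\Omega_{k,\ell}$ be the weight of the island diagrams with $k$ stems and $\ell$ base pairs. Distributing the pairs among the stems, as in \cite{CRU}, gives
\[
\Omega_{k,\ell}=\frac{y}{(1+y)^2}\binom{\ell-1}{k-1}T_k,
\]
with $T_k$ from case (S). In that case $p\sqrt a=B\theta$, and solving \eqref{rho} for $\Lambda=1/\rho$ gives
\be
\Lambda=\frac{(1+y)^2}{4}\Big(E+\sqrt{E^2-4+4B}\Big)^2-1.
\ee
Give $k$ a probability proportional to $e^{\mu k}\Omega_{k,\ell}$, and define $\kappa\in(0,1)$ by
\be
\mu=\log\frac{\kappa}{1-\kappa}-\log\Lambda.
\label{mu}
\ee
The law of $k-1$ is then the binomial law $\mathrm{Bin}(\ell-1,\kappa)$, reweighted by $T_k\Lambda^{-k}$. By Theorem~\ref{th:asy} this factor is bounded. On the window $|k-\kappa\ell|\le\ell^{2/3}$ it is constant up to a factor $1+o(1)$, and at least $c\,\ell^{-3}$. The binomial mass outside the window is $O(e^{-c\ell^{1/3}})$. We conclude as follows.

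\begin{corollary}
Let $r=1$, and fix $x,y,v>0$, $t\ge0$ and a real $\mu$. As $\ell\to\infty$, the total variation distance between the law of $k-1$ and $\mathrm{Bin}(\ell-1,\kappa)$ tends to zero.
\end{corollary}

Equation \eqref{mu} is thus the exact limiting form of the linear fit in \cite{CRU}. Take $x=y=1$. For secondary structures $\Lambda=5+4\sqrt2$, and $\kappa=0.23$ gives $\mu\simeq-3.57$, in agreement with the value $-3.6$ found there. For $t=v=1$ we have $\Lambda=48.31\ldots$, and the same density of stems requires $\mu\simeq-5.09$.

%===================
\section{Extension to planar contact graphs}
\label{sec:ext}
%===================

The {\it contact graph} of a structure consists of the backbone path and the arcs. A structure is bisecondary exactly when this graph is planar after the two ends of the backbone are joined. If the ends are left free, arcs may pass around them and more structures become planar, for example three mutually crossing arcs. We now count these, with $t=v=u=r=1$, in the cases (P) and (N). Unpaired nucleotides do not affect planarity, so we start with matchings.

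Let $e(\sigma)$ be the number of planar rotation systems of the contact graph of $\sigma$, that is, of its fatgraph structures of genus zero. We need one rule. Suppose that two edges form a cut of a graph and that both sides are connected. Cut the two edges, and join the two loose ends on each side. Rotation systems of the graph correspond to pairs of rotation systems of the two new graphs, and the first is planar exactly when both others are. For one direction, contract the opposite side to a point. For the other, take the connected sum of the two spheres at the midpoints of the new edges. So the numbers of planar rotation systems multiply.

Apply this rule to a nonempty matching that fills a gap of an outermost component. It splits off with its backbone closed into a cycle, and its planar rotation systems are its two-sided drawings. Successive outermost components are joined by a single cut edge. Hence a matching is planar exactly when its outermost components are planar and their gaps hold bisecondary matchings.

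We now count all planar rotation systems in two ways. Attach a pendant edge to each end of the backbone. A rotation system then chooses a side of the backbone at each of the $2n$ vertices. Contracting the backbone shows that, for each choice, exactly $C_n$ matchings make it planar. The total has the generating function
\[
g=\sum_n4^nC_ns^n=\frac{2}{1+\sqrt{1-16s}}=\frac1{1-4sg}.
\]
On the other hand, let $\mathcal{E}(w)=\sum e(\sigma)w^m$, summed over the connected matchings $\sigma$ with $m\ge1$ arcs. An outermost component has $2m-1$ gaps, each contributing $Q$. At each of its two ends, the outgoing backbone edge has two positions. So $g=1/(1-4\mathcal{E}(w)/Q)$ with $w=sQ^2$, and therefore
\be
w/\mathcal{E}(w)=Q/g.
\label{emb}
\ee

It remains to remove the multiplicity $e(\sigma)$. In a connected matching, call a gap a {\it neck} if exactly one arc passes over it and it is neither the first gap nor the last. Cut this arc and the backbone at the neck, and close each side with a new end vertex. This gives two matchings, each with at least two arcs. Both are connected, because the original crossing graph is the union of theirs at one vertex. Conversely, any two such matchings can be spliced in this way. Hence a connected matching is, uniquely, a sequence of connected matchings with at least two arcs and no neck. The single arc is the empty sequence. Under splicing, $m-1$ is additive, and $e$ is multiplicative by the rule above.

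Let $\sigma$ be connected, with $m\ge2$ arcs and no neck. Suppressing the vertices $1$ and $2m$, which have degree two, leaves a cubic graph. We claim that it is 3-edge-connected. Split its vertices into two nonempty parts, and put $1$ back with $2$, and $2m$ with $2m-1$. This does not change the size of the cut. If exactly one backbone edge is cut, at least two arcs pass over it, since $\sigma$ is connected and has no neck. If exactly two are cut, some arc leaves the interval between them, since $\sigma$ is connected. In every case at least three edges are cut.

A 3-edge-connected cubic graph is either the triple edge or a simple 3-connected graph. By inspection in the first case, and by Whitney's theorem \cite{Whitney} in the second, a planar embedding is unique up to reflection. Thus $e(\sigma)$ is $0$ or $2$.

Let $\Pi(w)$ count the planar matchings of this kind with weight $w^{m-1}$. Let $P(w)$ count all connected planar matchings with weight $w^m$. Then
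\[
\mathcal{E}=\frac{w}{1-2\Pi},\qquad P=\frac{w}{1-\Pi},
\]
and \eqref{emb} gives $w/P=(1+Q/g)/2$. The connected planar matchings that are not bisecondary are counted by $H=P-w-K$, that is,
\be
H(w)=\frac{4w}{2+Q\,(1+\sqrt{1-16s})}-\frac{Q-1}2,
\label{H}
\ee
where $w=sQ(s)^2$. The series begins $H=w^3+10w^4+\cdots$.

We return to segments. In the present cases $a$ equals $z$ or $z^2$, the weight of one arc. The planar blocks therefore have weight $J+H(W)/T$. By \eqref{TJ}, the series $\hat T$ of planar segments satisfies $1/\hat T=(1-H(W))/T$.

The series $H$ has nonnegative coefficients and continues along $[0,w_0)$. So it converges at $w_0$, where $H(w_0)=0.0092\ldots<1$. On $|z|\le\rho$ with $z\ne\rho$ we have $|W|=|aT^2|<w_0$, and hence $\hat T$ is analytic there. In a sector at $\rho$, \eqref{sdelta} gives $1-16s\sim c\,\zeta$. Then \eqref{H} gives $H(w_0)-H(W)\sim c\,\zeta^{1/2}$, while $T-T(\rho)=O(\zeta)$. One more transfer proves our last result.

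\begin{theorem}
\label{th:planar}
Let $t=v=u=r=1$, in case {\rm(P)} or {\rm(N)}. The segments with a planar contact graph have the generating function
\be
\hat T=\frac{T}{1-H(aT^2)},
\ee
with $T$ given by \eqref{T} and $H$ by \eqref{H}. Its coefficients satisfy $\hat T_n\sim c\,n^{-3/2}\rho^{-n}$, with the same $\rho$ as for bisecondary segments.
\end{theorem}

In particular, about $c\,n^{-3/2}(4.4278\ldots)^n$ structures on $n$ nucleotides have a planar contact graph. The fraction of them that is bisecondary is of order $n^{-3/2}$.

%===================
\section{Conclusion}
\label{sec:con}
%===================

We extended the generating function of island diagrams from secondary to bisecondary structures, keeping all its variables and adding fugacities for pseudoknots and bands. The semicircle edge $2$ is replaced by a constant $E$, which equals $(27\pi-64)/(12\pi-32)$ in the unweighted case. This constant fixes the growth rates and the chemical potential of the stems. An explicit curve in the two new fugacities marks the appearance of a giant pseudoknot. With no weights or restrictions on stems and pseudoknots, freeing the ends of the backbone changes the exponent from $-3$ to $-3/2$ and leaves the growth rate unchanged.

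The model ignores the base sequence and steric constraints. We have not determined the size of the largest pseudoknot on the critical curve, nor the distribution of stems for general planar contact graphs.

\end{document}
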